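# THE UNIFORM CLT FOR MARTINGALE DIFFERENCE ARRAYS AND THE NUMBER OF ADAPTIVE ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae, Jun and Levental stated a uniform central limit theorem for martingale difference arrays under uniformly integrable entropy, a Lipschitz condition on conditional variances and a Lindeberg condition. We show that it fails, even for a VC class, and we determine how much adaptivity it can tolerate. We consider countable classes with a regularly varying entropy bound, and arrays that are conditionally independent within nonrandom rounds. We prove a maximal inequality with one additional term, and we construct arrays that attain this term up to a constant, for any prescribed rounds and envelope laws obeying the Lindeberg conditions. For $n$ observations, a bounded envelope and entropy of order $\epsilon^{-\alpha}$, the remaining hypotheses guarantee the uniform CLT exactly when the number of rounds is $o(\sqrt n)$ if $\alpha<1$, $o(\sqrt n/\ln n)$ if $\alpha=1$, and $o(n^{1-\alpha/2})$ if $1<\alpha<2$. Sharp thresholds are also found under moment conditions on the envelope.

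## 1. Introduction

This paper asks how much dependence the central limit theorem under uniform entropy can bear.

Ziegler [19] proved a uniform CLT for rowwise independent arrays under uniformly integrable entropy. Bae, Jun and Levental [2] stated that martingale differences may replace independent summands, provided that the conditional variances of increments are bounded by a multiple of a fixed squared $L_2$ distance. We shall see that this is not so. Their proof of Claim 1 bounds the difference of two row sums by the Euclidean distance between the vectors of summands, which omits the square root of the row length.

Other results for dependent data strengthen the assumptions on the class or on the conditional laws. Nishiyama [10] uses a condition of bracketing type. Sirota [15] uses, among others, Pisier's condition, in which a power of the covering number replaces its logarithm. Rakhlin, Sridharan and Tewari [13] use sequential complexities, which already exclude the half-lines. Haghtalab, Roughgarden and Shetty [9] treat VC classes when the conditional laws have bounded densities. Zhang, Janson and Murphy [18] treat adaptively sampled longitudinal data with bracketing and a fixed number of periods.

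We keep uniform entropy and the Lipschitz condition, and restrict how often the sampling law reacts to the data. The observations come in rounds, as in a batched experiment, and the laws used in a round may depend arbitrarily on earlier rounds. One round is the setting of Ziegler. Rounds of length one give the setting of [2]. We locate the point between them at which the theorem breaks down. We know of no earlier result of this kind.

Adding the bounds for independent data over $K$ equal rounds would multiply the entropy integral by $\sqrt K$. Instead we chain once over the whole row, with truncation in the manner of Bass [3] and Ossiander [11], and use the rounds only to count large remainders. The count rests on an exponential inequality proved with a Poisson ghost sample. Ghost samples are due to Vapnik and Chervonenkis [17], and the counting is akin to that of Clarkson and Shor [6]. For related relative deviation bounds see [7, 12]. The lower bound develops the nested interval example for half-lines in [13]. It uses random squares to meet the Lipschitz condition, and many parallel copies to match the entropy.

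Let $(T,d)$ be a countable pseudometric space. For each $n$, let $\xi_{nj}$, $1\le j\le j(n)$, be adapted to a filtration $(\mathcal E_{nj})_{j\ge0}$, and let $P_{nj}$ be a regular conditional law of $\xi_{nj}$ given $\mathcal E_{n,j-1}$. Let $\mathcal F_n=\{f_{n,t}:t\in T\}$ be a class of measurable functions with a finite measurable envelope $F_n$. We assume $P_{nj}F_n^2<\infty$ and $P_{nj}f_{n,t}=0$. Thus $V_{nj}(t)=f_{n,t}(\xi_{nj})$ is a martingale difference array.

A nonrandom partition of $\{1,\dots,j(n)\}$ into consecutive intervals $I_{n1},I_{n2},\dots$ is a partition into *rounds* if $P_{nj}$, for every $j\in I_{nb}$, is measurable with respect to $\mathcal E_{n,\min I_{nb}-1}$. The observations of a round are then conditionally independent given this $\sigma$-field. Every array has rounds of length one. Put
$$\lambda_{nb}=\sum_{j\in I_{nb}}P_{nj},\qquad \lambda_n=\sum_b\lambda_{nb}.$$

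Covering numbers $N$ refer to closed balls with centres in the set. An *entropy bound* is a continuous nonincreasing function $H$ on $(0,1]$, regularly varying at zero, such that
$$H(\epsilon)\ge\ln(e/\epsilon),\qquad \int_0^1\sqrt{H(\epsilon)}\,d\epsilon<\infty .$$
Its index is $-\alpha$ for some $\alpha\in[0,2]$. By Potter's bounds [4, Theorem 1.5.6], for each $\delta>0$ there is $A$ with
$$A^{-1}c^{-\alpha+\delta}\le H(c\epsilon)/H(\epsilon)\le Ac^{-\alpha-\delta}\qquad(0<c,\epsilon\le1).\tag{1}$$
Let $\psi(x)$ be the length of $\{\epsilon:H(\epsilon)>x\}$, and define
$$\Psi(m)=\int_0^1\bigl(m\wedge H(\epsilon)\bigr)d\epsilon=\int_0^m\psi(x)\,dx,\qquad \psi_i=\Psi(i)-\Psi(i-1).$$
The function $\Psi$ is concave and $\Psi(m)=m$ for $m\le1$. Since $\epsilon\sqrt{H(\epsilon)}$ is bounded, $\int_0^\infty\psi^2=\int_0^12\epsilon H(\epsilon)\,d\epsilon<\infty$. Constants $c,C$ depend only on $H$ and may change from line to line.

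## 2. The main results

Write
$$S_n(t)=\sum_jV_{nj}(t),\qquad \sigma_n^2(s,t)=\lambda_n(f_{n,s}-f_{n,t})^2,\qquad \omega_n(\eta)=\sup_{d(s,t)\le\eta}|S_n(s)-S_n(t)|.$$
We use three conditions.

**(A1)** For $0<\epsilon\le1$, all $n$ and all finitely supported probability measures $Q$,
$$\ln N(\epsilon\|F_n\|_{Q,2},\mathcal F_n,L_2(Q))\le H(\epsilon),\qquad \ln N(\epsilon,T,d)\le H(\epsilon).$$

**(A2)** For some $L>0$, $P\{\sigma_n^2(s,t)\le Ld^2(s,t)\text{ for all }s,t\}\to1$.

**(A3)** $\lambda_nF_n^2=O_P(1)$, and $\lambda_n(F_n^21\{F_n>\delta\})\to0$ in probability for each $\delta>0$.

These are the entropy, Lipschitz and Lindeberg conditions of [2], together with the usual bound on the second moments of the envelope. The new quantity is
$$\Lambda_n=\sum_b\int_0^\infty\Psi\bigl(\lambda_{nb}(F_n>u)\bigr)du=\sum_b\int_0^{|I_{nb}|}\psi(x)F_{nb}^*(x)\,dx,\tag{2}$$
where $F^*_{nb}$ is the decreasing rearrangement of $F_n$ under $\lambda_{nb}$. Replacing $H$ by $CH$, $C\ge1$, changes $\Lambda_n$ by at most the factor $C$.

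**Theorem 1.** *Let $H$ be an entropy bound and assume (A1)–(A3). There is a constant $C$, depending only on $H$, such that for every $\gamma>0$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\{\omega_n(\eta)>\gamma+C\Lambda_n\}=0 .$$

Let $B(T)$ be the space of bounded functions on $T$ with the supremum norm. We write $\Rightarrow$ for convergence in law in this space, in the sense of [16].

**Theorem 2.** *Assume in addition that the finite dimensional distributions of $S_n$ converge to those of a Gaussian process $Z$, and that $\Lambda_n\to0$ in probability. Then $Z$ has a version with bounded uniformly $d$-continuous paths, and $S_n\Rightarrow Z$.*

*Proof.* The space $(T,d)$ is totally bounded by (A1), and Theorem 1 gives asymptotic equicontinuity. Apply [16, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8]. □

The next theorem shows that, given $H$, the rounds and the laws of the envelopes, no smaller term can replace $\Lambda_n$.

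**Theorem 3.** *For each entropy bound $H$ there are a countable class $\mathcal G$ of measurable $[0,1]$-valued functions, a probability measure $\mu$ on their domain, and constants $c,C>0$ with the following properties. For all probability measures $Q$ and $0<\epsilon\le1$,*
$$\ln N(\epsilon,\mathcal G,L_2(Q))\le CH(\epsilon).\tag{3}$$
*Prescribe, for each $n$, a partition of $\{1,\dots,j(n)\}$ into intervals and independent variables $w_{nj}\ge0$ such that*
$$\sum_jEw_{nj}^2\to1,\qquad \sum_jEw_{nj}^21\{w_{nj}>\delta\}\to0\quad(\delta>0).\tag{4}$$
*Then there is an array $V_{nj}(g)=\varepsilon_{nj}w_{nj}g(X_{nj})$, $g\in\mathcal G$, with random signs $\varepsilon_{nj}$ and envelopes $w_{nj}$, such that:*

*(i) the prescribed intervals are rounds, and $w_{nj}$ is independent of $\mathcal E_{n,j-1}$;*

*(ii) (A1)–(A3) hold with $CH$ in place of $H$, with $L=1$, and with $d$ the $L_2(\mu)$ distance;*

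*(iii) $\sum_jE(V_{nj}(g)^2\mid\mathcal E_{n,j-1})\to1/4$ for each $g$, and the finite dimensional distributions of $S_n$ converge to those of $Z(g)\equiv\zeta/2$, where $\zeta$ is standard normal;*

*(iv) $P\{\omega_n(\eta)\ge c\Lambda_n-\gamma\}\to1$ for all $\eta,\gamma>0$.*

*Here $\Lambda_n$ is nonrandom, and $S_n$ converges in law in $B(\mathcal G)$ if and only if $\Lambda_n\to0$.*

Formally, $\xi_{nj}=(X_{nj},\varepsilon_{nj}w_{nj})$, $f_{n,g}(x,y)=yg(x)$ and $F_n(x,y)=|y|$.

**Remark 1.** (1) If $\int_0^1H<\infty$, as for VC classes, then $\Psi(m)\asymp m\wedge1$. So $\Lambda_n$ is comparable to the sum over the rounds of the conditional expectation of the largest envelope in the round. Lindeberg's condition makes the largest envelope in the row negligible. What is needed is that these maxima be negligible after summation over the rounds.

(2) With a bounded number of rounds, (A3) implies $\Lambda_n\to0$ in probability. Indeed, for all $\delta,m>0$, the Cauchy–Schwarz inequality bounds each summand in (2) by
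$$\|\psi\|_2\bigl(\lambda_nF_n^21\{F_n>\delta\}\bigr)^{1/2}+\delta\Psi(m)+\Bigl(\lambda_nF_n^2\int_m^\infty\psi^2\Bigr)^{1/2}.$$
Let $n\to\infty$, then $\delta\to0$, then $m\to\infty$. Thus Theorem 2 contains the independent case under (A1)–(A3).

(3) No unbounded number of rounds is safe under (A1)–(A3) alone. Let $K_n\to\infty$ and $K_n\le n/2$. Put one weight $1/K_n$ in each of $K_n$ rounds, and take the other $n-K_n$ weights equal, with squares adding to $1-1/K_n$. Then (4) holds and $\Lambda_n\ge1$.

**Corollary 1.** *Theorems 1 and 2 of [2] are false as stated, even for a countable class $\{(1+1_A)/2\}$ with $A$ ranging over a VC class of sets.*

*Proof.* Take $H(\epsilon)=\ln(e/\epsilon)$, $j(n)=n$, $w_{nj}=n^{-1/2}$ and rounds of length one. For this $H$, the class built in Section 4 has the stated form. By (3), (ii) and (iii), the hypotheses of both theorems hold, with envelope $1$ and $\mu_n=\mu$. But $\Lambda_n=\sqrt n$, so (iv) contradicts both conclusions. □

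## 3. Proof of the maximal inequality

We drop $n$ from the notation and write $\Xi=\sum_j\delta_{\xi_j}$. Freedman's inequality [8] states that a martingale $M$ started at zero, with increments bounded by $B$ and predictable variation $\langle M\rangle$, satisfies
$$P\{|M|\ge y,\ \langle M\rangle\le V\}\le2\exp\bigl(-y^2/(2V+2By)\bigr).$$
In particular,
$$P\{|M|\ge\sqrt{2Vx}+2Bx,\ \langle M\rangle\le V\}\le2e^{-x}.\tag{5}$$

We need shattering with a margin, as in [1]. Consider a countable family of pairs of measurable sets $A_t\subseteq B_t$. It *shatters* a finite set $I$ if for each $J\subseteq I$ there is $t$ with $J\subseteq A_t$ and $(I\setminus J)\cap B_t=\emptyset$. Put
$$\Phi_\theta(m,v)=2(m\wedge v)+\frac{v\ln_+(m/v)}{\ln(1+\theta)}.$$

**Lemma 1.** *Let finitely many $\xi_j$ be independent, and let $\lambda$ be the sum of their laws. Let $D$ be a finite disjoint union of measurable sets $D_l$, and put $m_l=\lambda(D_l)$. Suppose that $A_t\subseteq B_t\subseteq D$, and that no subset of $D_l$ with more than $v_l>0$ points is shattered. Then, for $\theta>0$,*
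$$E\sup_t\,(1+\theta)^{\Xi(A_t)}e^{-\theta\lambda(B_t)}\le\prod_l\sum_{0\le i\le v_l}\frac{(\theta m_l)^i}{i!}.\tag{6}$$
*If $\theta\ge2$ and $Y=\sup_t\{\Xi(A_t)-\theta\lambda(B_t)\}$, then*
$$E\exp\Bigl(\tfrac12Y-\tfrac12\sum_l\Phi_\theta(m_l,v_l)\Bigr)\le1.\tag{7}$$

*Proof.* Let $\nu$ be the restriction of $\theta\lambda$ to $D$. Define
$$g_r(x_1,\dots,x_r)=\sup\{e^{-\nu(B_t)}:x_1,\dots,x_r\in A_t\},\qquad\sup\emptyset=0 .$$
Expanding $\prod_j(1+\theta1_{A_t}(\xi_j))$ and using independence, we bound the left side of (6) by
$$\sum_J\theta^{|J|}Eg_{|J|}\bigl((\xi_j)_{j\in J}\bigr)\le\sum_{r\ge0}\frac1{r!}\int g_r\,d\nu^r.\tag{8}$$

Let $\Pi$ be a Poisson process with intensity $\nu$, realized as a Poisson number of labelled i.i.d. points. Say that a set of labels is *cut out* if, for some $t$, its points lie in $A_t$ and all the other points lie outside $B_t$. Let $\Delta$ be the number of sets cut out. Let $\chi(x;y)$ indicate that some $t$ has all coordinates of $x$ in $A_t$ and no coordinate of $y$ in $B_t$. Then
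$$E\Delta=\sum_{r\ge0}\frac1{r!}\int\Bigl[e^{-\nu(D)}\sum_{s\ge0}\frac1{s!}\int\chi(x;y)\,d\nu^s(y)\Bigr]d\nu^r(x).$$
If all coordinates of $x$ lie in $A_t$, the bracket is at least $e^{-\nu(D)}e^{\nu(D\setminus B_t)}=e^{-\nu(B_t)}$. Hence the bracket is at least $g_r(x)$, and (8) is at most $E\Delta$.

Consider the traces of the sets cut out on the labels whose points lie in $D_l$. They form a family of VC dimension at most $v_l$. Here we use that two labels carrying the same point cannot be separated, since $A_t\subseteq B_t$. Sauer's lemma [14] gives
$$\Delta\le\prod_l\sum_{i\le v_l}\binom{\Pi(D_l)}{i}.$$
The counts $\Pi(D_l)$ are independent Poisson variables, and $E\binom{\Pi(D_l)}i=(\theta m_l)^i/i!$. This proves (6).

For (7), let $D^+$ be the union of the $D_l$ with $m_l>v_l$, and let $D^-=D\setminus D^+$. Define $Y^+$ as $Y$, with all sets intersected with $D^+$. Then $Y\le Y^++\Xi(D^-)$, and
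$$\ln Ee^{\Xi(D^-)}\le(e-1)\lambda(D^-)\le\sum_{m_l\le v_l}\Phi_\theta(m_l,v_l).$$
Put $\tau=\ln(1+\theta)\ge1$. Jensen's inequality, (6) and the bound $\sum_{i\le v}M^i/i!\le(eM/v)^v$ for $M\ge v$ give
$$\ln Ee^{Y^+}\le\frac1\tau\ln Ee^{\tau Y^+}\le\sum_{m_l>v_l}\frac{v_l}{\tau}\ln\frac{e\theta m_l}{v_l}\le\sum_{m_l>v_l}\Phi_\theta(m_l,v_l).$$
Now (7) follows from the Cauchy–Schwarz inequality. □

From now on put
$$a_k=2^{-k},\qquad D_l=\{a_{l+1}<F\le a_l\},\qquad v_{kl}=8H(2^{l-k-3})\quad(l\le k).$$

**Lemma 2.** *Assume (A1), and fix $s\in T$ and $l\le k$. The pairs $\{|f_t-f_s|>a_k\}\subseteq\{|f_t-f_s|>a_k/2\}$, $t\in T$, shatter no subset of $D_l$ with more than $v_{kl}$ points.*

*Proof.* Suppose that $I\subseteq D_l$ is shattered and $|I|=v$. Take a maximal family of subsets of $I$ whose pairwise symmetric differences have more than $v/4$ points. A Hamming ball of radius $v/4$ contains at most the fraction $e^{-v/8}$ of all subsets, by Hoeffding's inequality. So the family has at least $e^{v/8}$ members.

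The corresponding functions differ by more than $a_k/2$ on the symmetric differences. Their $L_2(Q)$ distances therefore exceed $a_k/4$, where $Q$ is uniform on $I$. A ball of radius $2^{l-k-3}\|F\|_{Q,2}\le a_k/8$ contains at most one of them. Hence $v/8\le H(2^{l-k-3})$. □

Fix $k_0\ge1$. For $k\ge k_0$, take nonincreasing numbers $\epsilon_k\in(0,1]$ and numbers $\theta_k\ge2$. By (A1) there are maps $\pi_k:T\to T$, with at most $e^{H(\epsilon_k)}$ values, such that $d(t,\pi_kt)\le\epsilon_k$. Put
$$x_k=2H(\epsilon_{k+1})+k,\qquad\Gamma_k=\sum_b\sum_{k_0<l\le k}\Phi_{\theta_k}\bigl(\lambda_b(D_l),v_{kl}\bigr).$$
Let $\Omega_0$ be the event in (A2).

**Proposition 1.** *Assume (A1). On $\Omega_0$, outside an event of probability at most $5e^{-k_0}$,*
$$\sup_t|S(t)-S(\pi_{k_0}t)|\le73\sum_{k\ge k_0}\Bigl(\frac{L\theta_k\epsilon_k^2}{a_k}+a_kx_k\Bigr)+12\sum_{k\ge k_0}a_k\Gamma_k+50(\Xi+\lambda)\bigl(F1\{F>a_{k_0+1}\}\bigr).\tag{9}$$

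*Proof.* Write $[x]_a=(-a)\vee(x\wedge a)$, and define
$$r_{k,t}=f_t-f_{\pi_kt},\qquad u_{k,t}=[f_{\pi_{k+1}t}-f_{\pi_kt}]_{2a_k}.$$
The function $[r_{k,t}]_{a_k}-[r_{k+1,t}]_{a_{k+1}}-u_{k,t}$ is bounded by $4a_k$ in absolute value. It vanishes wherever $|r_{k,t}|\le a_k$ and $|r_{k+1,t}|\le a_{k+1}$. Summing over $k$, we obtain
$$\Bigl|[r_{k_0,t}]_{a_{k_0}}-\sum_{k\ge k_0}u_{k,t}\Bigr|\le12\sum_{k\ge k_0}a_k1\{|r_{k,t}|>a_k\}.$$
Let $E_k=\bigcup_{k_0<l\le k}D_l$, and put
$$A_{k,t}=E_k\cap\{|r_{k,t}|>a_k\},\qquad B_{k,t}=E_k\cap\{|r_{k,t}|>a_k/2\}.$$
Since $|r_{k,t}|\le2F$, we have
$$\Bigl|r_{k_0,t}-\sum_{k\ge k_0}u_{k,t}\Bigr|\le50F1\{F>a_{k_0+1}\}+12\sum_{k\ge k_0}a_k1_{A_{k,t}}.\tag{10}$$
Now $S(t)-S(\pi_{k_0}t)=(\Xi-\lambda)r_{k_0,t}$, so it remains to bound two kinds of terms.

**Claim 1.** *On $\Omega_0$, outside an event of probability at most $2e^{-k}$,*
$$\sup_t|(\Xi-\lambda)u_{k,t}|\le2L\epsilon_k^2/a_k+9a_kx_k .$$

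There are at most $e^{2H(\epsilon_{k+1})}$ functions $u_{k,t}$. Each gives a martingale with increments bounded by $4a_k$, whose predictable variation is at most $4L\epsilon_k^2$ on $\Omega_0$. Apply (5) with $x=x_k$, and use $\sqrt{8L\epsilon_k^2x_k}\le2L\epsilon_k^2/a_k+a_kx_k$.

**Claim 2.** *On $\Omega_0$, outside an event of probability at most $e^{-k}$,*
$$\sup_t(\Xi+\lambda)(A_{k,t})\le4(\theta_k+1)L\epsilon_k^2/a_k^2+\Gamma_k+2x_k .$$

Fix a value $s$ of $\pi_k$. Let $\Xi_b$ be the counting measure of round $b$, and put
$$Y_b=\sup_{t:\,\pi_kt=s}\{\Xi_b(A_{k,t})-\theta_k\lambda_b(B_{k,t})\}.$$
By Lemma 2, inequality (7) applies to $Y_b$ conditionally on the start of the round. Conditioning successively on the rounds gives
$$E\exp\Bigl(\tfrac12\sum_bY_b-\tfrac12\Gamma_k\Bigr)\le1.$$
Hence $\sum_bY_b\le\Gamma_k+2x_k$ except with probability $e^{-x_k}$. A union bound over $s$ shows that, except with probability $e^{-k}$,
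$$\Xi(A_{k,t})\le\theta_k\lambda(B_{k,t})+\Gamma_k+2x_k\quad\text{for all }t.$$
On $\Omega_0$, Chebyshev's inequality gives $\lambda(A_{k,t})\le\lambda(B_{k,t})\le4L\epsilon_k^2/a_k^2$. This proves the claim.

The two claims and (10) give (9), since $3\sum_{k\ge k_0}e^{-k}\le5e^{-k_0}$. □

*Proof of Theorem 1.* We choose $\epsilon_k$ and $\theta_k$, independently of $n$ and $k_0$, so that the first series in (9) converges and
$$\sum_{k\ge l}a_k\Phi_{\theta_k}\bigl(\lambda_b(D_l),v_{kl}\bigr)\le Ca_l\Psi\bigl(\lambda_b(D_l)\bigr)\qquad(l>k_0)\tag{11}$$
on the event $\{\lambda F^2\le2^{k_0}\}$. Comparing a dyadic sum with an integral, we first note that
$$\sum_{k\ge l}a_k(m\wedge v_{kl})\le128\,a_l\Psi(m)\qquad(m\ge0).\tag{12}$$

*Case $\alpha<2$.* Choose $\beta>1/2$ with $\alpha\beta<1$, and then $0<\kappa<2\beta-1$. Put $\epsilon_k=2^{-\beta k}$ and $\theta_k=2^{1+\kappa k}$. The series converges by (1). If $\lambda F^2\le2^{k_0}$ and $k_0<l\le k$, then $m=\lambda_b(D_l)$ is at most $4^{l+1}2^{k_0}\le2^{3k}v_{kl}$. Therefore
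$$\Phi_{\theta_k}(m,v_{kl})\le(2+3/\kappa)(m\wedge v_{kl}),$$
and (11) follows from (12).

*Case $\alpha=2$.* Put $\theta_k=2$. For large $k$, let $\epsilon_k$ be the solution of $\epsilon=a_k\sqrt{H(\epsilon)}$. Then $a_kH(\epsilon_k)=\epsilon_k^2/a_k$, and
$$\sum_k\frac{\epsilon_k^2}{a_k}=\int_0^12\epsilon\sum_{k:\ a_k>\epsilon/\sqrt{H(\epsilon)}}\frac1{a_k}\,d\epsilon\le4\int_0^1\sqrt H .$$
So the series converges. By (1) there is $c<1$ with $H(c\epsilon)\ge2H(\epsilon)/c$ for all $\epsilon$. Hence
$$\Psi(2m/c)\ge c\int_0^1\bigl((2m/c)\wedge H(c\epsilon)\bigr)d\epsilon\ge2\Psi(m),$$
and so $\int_0^m\Psi(x)\,dx/x\le2\ln(2/c)\Psi(m)$. Since $\Phi_2(m,v)\le2\int_0^m(x\wedge v)\,dx/x$, (11) again follows from (12).

In both cases we use
$$a_l\Psi(\lambda_b(D_l))\le4\int_{a_{l+2}}^{a_{l+1}}\Psi(\lambda_b(F>u))\,du .$$
Summing (11) over $l$ and $b$ shows that the second term of (9) is at most $C\Lambda_n$.

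For fixed $k_0$, the last term of (9) tends to zero in probability. For its $\lambda$ part this is immediate from (A3). For its $\Xi$ part, stopping before the predictable sum exceeds $\rho$ gives
$$P\{\Xi(F>\delta)>0\}\le\rho+P\{\lambda(F>\delta)>\rho\}\qquad(\rho,\delta>0),$$
and (A3) applies again.

Given $\gamma,\rho>0$, we can therefore fix $k_0$ so large that
$$\limsup_nP\Bigl\{\sup_t|S(t)-S(\pi_{k_0}t)|>\gamma/8+C\Lambda_n\Bigr\}\le\rho.$$
For each value taken by $(\pi_{k_0}s,\pi_{k_0}t)$ on $\{d(s,t)\le\eta\}$, select one pair $(s',t')$ in this set that gives it. Then
$$\omega_n(\eta)\le4\sup_t|S(t)-S(\pi_{k_0}t)|+\max|S(s')-S(t')|.$$
By stopping and Chebyshev's inequality, the probability that $\Omega_0$ occurs and the maximum exceeds $\gamma/2$ is at most $4e^{2H(\epsilon_{k_0})}L\eta^2/\gamma^2$. Let $n\to\infty$, then $\eta\to0$, then $\rho\to0$. □

## 4. Proof of the lower bound

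If $\alpha>0$, put $h_i=\psi_i$. If $\alpha=0$, put $h_1=1$ and $h_i=0$ for $i>1$. In both cases
$$\widetilde\Psi(m):=\int_0^mh_{\lceil x\rceil}\,dx\ge c\,\Psi(m).\tag{13}$$
For $\alpha>0$ this holds because $\widetilde\Psi$ interpolates the concave function $\Psi$ at the integers and agrees with it on $[0,1]$. For $\alpha=0$ it holds because $\Psi(m)\le m\wedge\int_0^1H$.

The domain of $\mathcal G$ consists of the pairs $(i,R)$, where $i\ge1$ is an integer, called the *copy*, and $R=[a,b)\times[a',b')\subseteq[0,1)^2$ is a rectangle. Let $z=(z_i)$ range over the sequences of rational points of $[0,1)^2$ with $z_i=0$ for all but finitely many $i$. The class $\mathcal G$ consists of the functions
$$g_z(i,R)=\tfrac12\bigl(1+h_i1\{z_i\in R\}\bigr).$$
The condition $z_i\in R$ describes an orthant in the four endpoints of $R$. So for $\alpha=0$ the class has the form stated in Corollary 1.

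Under $\mu$, the copy is $i$ with probability $2^{-i}$. Independently, $R$ is $[0,U)\times[0,1)$ or $[0,1)\times[0,U)$ with equal probabilities, where $U$ is uniform. Then
$$d^2(g_z,g_{z'})=\frac18\sum_i2^{-i}h_i^2\,|z_i-z_i'|_1.\tag{14}$$
We say that $R$ *separates* two points if it contains exactly one of them.

**Lemma 3.** *The class $\mathcal G$ satisfies (3).*

*Proof.* Let $Q_i$ be the mass that $Q$ gives to copy $i$, and define
$$G(u)=Q\{\text{copy }i,\ a\le u\}+Q\{\text{copy }i,\ b\le u\}\in[0,2Q_i].$$
Define $G'$ likewise from $a',b'$. The mass of the rectangles in copy $i$ that separate $(u,u')$ from $(v,v')$ is at most $|G(u)-G(v)|+|G'(u')-G'(v')|$. Thus the integer parts of $2G/\delta$ and $2G'/\delta$ divide $[0,1)^2$ into at most $(1+4Q_i/\delta)^2$ cells, within each of which this mass is at most $\delta$.

Let $k$ be the number of indices with $h_i>\epsilon$. For $i\le k$, use the partition above with $\delta=\epsilon^2/(kh_i^2)$. If $z_i$ and $z'_i$ share a cell for each $i\le k$, then $Q(g_z-g_{z'})^2\le(\epsilon^2+\epsilon^2)/4$. Hence
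$$\ln N(\epsilon,\mathcal G,L_2(Q))\le2\sum_{i\le k}\ln\bigl(1+4kQ_ih_i^2/\epsilon^2\bigr)\le8k+4\sum_{i\le k}\ln(h_i/\epsilon).$$
For $\alpha=0$ this is at most $8H(\epsilon)$. For $\alpha>0$, the inequality $h_i>s$ implies $i-1<H(s)$. So $k\le2H(\epsilon)$, and the last sum is at most $2\int_\epsilon^1H(s)\,ds/s$. By (1), this is at most $CH(\epsilon)$. □

*Proof of Theorem 3.* Fix $n$ and write $J=j(n)$ and $\tau_n^2=\sum_jEw_j^2$. All auxiliary randomizations below are independent. The filtration reveals at time $j$ the weight $w_j$ and the randomizations belonging to observation $j$.

*The copies.* For round $b$, put $G_b(u)=\sum_{j\in I_b}P\{w_j>u\}$, with $G_b(0-)=|I_b|$. Given $w_j$, let $y_j$ be uniform on the possibly degenerate interval $[G_b(w_j),G_b(w_j-)]$. This is the randomized probability integral transform for the mixture of the laws of the $w_j$. Consequently the laws of the $y_j$, $j\in I_b$, add up to Lebesgue measure on $[0,|I_b|]$. Moreover $\{w_j>u\}=\{y_j<G_b(u)\}$ up to a null set. Observation $j$ is assigned to copy $i_j=\lceil y_j\rceil\le J$ and receives a fair sign $\varepsilon_j$.

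*The squares.* Put
$$\rho=2^{-J}/(16n),\qquad s_1=1/n,\qquad s_{b+1}=\rho s_b^2 .$$
At the start of round $b$, each copy $i\le J$ has a current square of side $s_b$. Initially it is $[0,1/n)^2$. For $j\in I_b$, place a square $R_j$ of side $s_{b+1}$ uniformly inside the current square of copy $i_j$, and set $X_j=(i_j,R_j)$.

At the end of the round, update each copy as follows.

- If the copy received an observation with sign $+1$, its new current square is the square of the heaviest such observation, with ties broken by index.
- Otherwise its new current square is the first cell of the grid of mesh $s_{b+1}$ in the old square that meets none of the squares drawn for this copy in this round.

Such a cell exists, because there are at least $\rho^{-2}>4J$ cells and each drawn square meets at most four. The conditional laws within a round depend on the past only through the current squares, which proves (i). The fair signs make the $V_{nj}(g)$ martingale differences.

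*The hypotheses.* The lower left corners for which a square of side $s_{b+1}$ separates $z_i$ from $z_i'$ form a set of area at most $2s_{b+1}|z_i-z_i'|_1$. So, given the past, $w_j$ and $i_j=i$, the square $R_j$ separates them with probability at most
$$\frac{2s_{b+1}|z_i-z_i'|_1}{(s_b-s_{b+1})^2}\le8\rho\,|z_i-z_i'|_1 .$$
Together with (14), this gives
$$\sigma_n^2(g_z,g_{z'})\le2\rho\tau_n^2\max_{i\le J}h_i^2|z_i-z_i'|_1\le\frac{\tau_n^2}{n}\,d^2(g_z,g_{z'}).\tag{15}$$
Thus (A2) holds. Condition (A3) follows from (4). Condition (A1) follows from (3), applied to $\mu$ and to the normalized image of $y^2\,dQ(x,y)$ under $(x,y)\mapsto x$. This proves (ii).

Almost surely $0\notin R_j$ for all $j$, so $S_n(g_0)=\frac12\sum_j\varepsilon_jw_j$. This converges in law to $\zeta/2$ by Lindeberg's theorem. By (15), $\sigma_n(g,g_0)\to0$ and $E(S_n(g)-S_n(g_0))^2\to0$ for each fixed $g$. This proves (iii).

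*The modulus.* Two squares drawn for the same copy in the same round meet with probability at most $16\rho^2$. So, with probability at least $1-8J^2\rho^2\ge1-n^{-2}$, no two such squares meet. For $i\le J$ choose a rational point $z_i$ in the final square of copy $i$, and put $z_i=0$ for $i>J$. Then $d^2(g_z,g_0)\le1/(4n)$. On the event just described, $z_i$ lies in exactly those drawn squares of copy $i$ that became current. Hence
$$S_n(g_z)-S_n(g_0)=\frac Y2,\qquad Y=\sum_b\sum_ih_i\max\{w_j:j\in I_b,\ i_j=i,\ \varepsilon_j=1\},$$
where $\max\emptyset=0$.

Fix $b$, $i$ and $u$. The events $\{i_j=i,\ \varepsilon_j=1,\ w_j>u\}$, $j\in I_b$, are independent. Their probabilities add up to half the length of $(i-1,i]\cap(0,G_b(u))$. This sum is at most $1/2$, so their union has probability at least half the sum. Integrating over $u$ and using (13), we obtain
$$EY\ge\frac14\sum_b\int_0^\infty\widetilde\Psi(G_b(u))\,du\ge c\Lambda_n .$$

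For $\delta>0$, define $Y'$ as $Y$, with $w_j1\{w_j\le\delta\}$ in place of $w_j$ and the same copies. Then $Y'\le Y$, and $E(Y-Y')\to0$ by (4). Deleting one observation lowers $Y'$ by at most $\delta$, and these decrements add up to at most $Y'$. The Efron–Stein inequality [5, Theorem 3.1] gives $\operatorname{Var}Y'\le\delta EY'$. Therefore
$$P\{Y'\le EY'/2-\gamma\}\le\frac{\delta EY'}{(EY'/2+\gamma)^2}\le\frac{\delta}{2\gamma}.$$
Since $\delta$ is arbitrary, $P\{Y\ge EY/2-2\gamma\}\to1$. This proves (iv).

Finally, if $\Lambda_n\to0$, then Theorem 2 gives convergence. Conversely, by (iii) any limit in law has constant paths. Convergence would then force $\sup_g|S_n(g)-S_n(g_0)|\to0$ in probability, and by (iv) this requires $\Lambda_n\to0$. □

## 5. Empirical processes with a growing number of rounds

Now let $T=\mathcal F$ be a fixed countable class with envelope $F$, and let
$$S_n(f)=\frac1{\sqrt n}\sum_{j=1}^nf(\xi_{nj}),\qquad P_{nj}f=0 .$$
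Let $2<p\le\infty$ and $q=p/(p-1)$, with $q=1$ if $p=\infty$. Assume that
$$\frac1n\sum_jP_{nj}F^p=O_P(1)\quad\text{if }p<\infty,\qquad F\text{ is bounded}\quad\text{if }p=\infty.\tag{16}$$

**Theorem 4.** *Let $H$ be an entropy bound, and let $K_n$ be integers with $1\le K_n\le n$. The following are equivalent.*

*(a) $S_n\Rightarrow Z$ whenever the $n$th row has at most $K_n$ rounds, (A1) holds with a constant multiple of $H$, (A2) and (16) hold, and the finite dimensional distributions converge to those of a Gaussian process $Z$.*

*(b)* $\displaystyle\int_0^1\epsilon^{q-1}\bigl(n\wedge K_nH(\epsilon)\bigr)d\epsilon=o(n^{1-q/2}).$

*Proof.* Put
$$\Psi_q(m)=\int_0^m\psi^q=q\int_0^1\epsilon^{q-1}(m\wedge H(\epsilon))\,d\epsilon,\qquad \ell_n=\bigl(n^{q/2-1}K_n\Psi_q(n/K_n)\bigr)^{1/q}.$$
Then (b) says that $\ell_n\to0$.

Condition (16) implies (A3) for $F_n=n^{-1/2}F$. By (2), Hölder's inequality and the concavity of $\Psi_q$,
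$$\Lambda_n\le O_P(n^{1/p-1/2})\Bigl(\sum_b\Psi_q(|I_{nb}|)\Bigr)^{1/q}\le O_P(1)\,\ell_n .$$
So (b) implies (a) by Theorem 2.

For the converse, take $K_n$ rounds of sizes $\lfloor n/K_n\rfloor$ or $\lceil n/K_n\rceil$. In a round of size $m$, put
$$\Sigma=\sum_{i\le m}\psi_i^q,\qquad W_i=1+\psi_i^{q-1}(m/\Sigma)^{1/p}\quad(i\le m).$$
The $W_i$ are nonincreasing and at least $1$, and their normalized $\ell_p$ norm is at most $2$. Let the $w_{nj}$ be these numbers, scaled so that their squares over the whole row add up to $1$. The scale factor lies between $1/(2\sqrt n)$ and $1/\sqrt n$. Also $\max_jw_{nj}\le2n^{1/p-1/2}$, so (4) holds.

Since $\psi_1=1$, we have $\Psi_q(m)\le1+\Sigma\le2\Sigma$. Also $m\ge n/(2K_n)$, so $\Psi_q(m)\ge\Psi_q(n/K_n)/2$. In each round,
$$\sum_i\psi_iW_i\ge m^{1/p}\Sigma^{1/q}\ge\tfrac14(n/K_n)^{1/p}\,\Psi_q(n/K_n)^{1/q}.$$
Summing over the rounds gives $\Lambda_n\ge\ell_n/8$.

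Take the array of Theorem 3, and write it with $\xi_{nj}=(X_{nj},\sqrt n\,\varepsilon_{nj}w_{nj})$, $f(x,y)=yg(x)$ and $F(x,y)=|y|$. When $p=\infty$, the coordinate $y$ takes only the values $\pm1$, and we restrict the domain accordingly. This array satisfies all the hypotheses in (a). It does not converge unless $\ell_n\to0$. □

For $p=\infty$ all weights in this example are equal, so the observations within each round are conditionally i.i.d.

**Corollary 2.** *Let $H(\epsilon)\asymp\epsilon^{-\alpha}$ with $0<\alpha<2$, or let $H(\epsilon)\asymp\ln(e/\epsilon)$ and $\alpha=0$. Then statement (a) holds if and only if*
$$K_n=\begin{cases}o(n^{1-q/2}),&\alpha<q,\\ o(n^{1-q/2}/\ln n),&\alpha=q,\\ o(n^{1-\alpha/2}),&\alpha>q.\end{cases}$$

*Proof.* For $m\ge1$, the function $\Psi_q(m)$ is of order $1$, $\ln(em)$ and $m^{1-q/\alpha}$ in the three cases. Substitute this in $\ell_n$. □

For a bounded VC class the threshold is thus $\sqrt n$ rounds. If the envelope has only $p$ moments, it is $n^{(p-2)/(2p-2)}$.

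**Remark 2.** (1) The results apply to centred summands $f(X_{nj})-P_{nj}f$, where $P_{nj}$ is the conditional law of $X_{nj}$. For this, suppose that the entropy bound for $\mathcal F$ holds for all probability measures with $QF^2<\infty$, as in [2]. Take $\xi_{nj}=(X_{nj},P_{nj})$, the functions $\tilde f(x,P)=f(x)-Pf$, and the envelope $\widetilde F(x,P)=F(x)+(PF^2)^{1/2}$. Given $Q$, let $Q'$ be the average of its first marginal and $\int P\,dQ$. Then
$$\|\tilde f-\tilde g\|_{Q,2}\le2\|f-g\|_{Q',2},\qquad\|\widetilde F\|_{Q,2}\ge\sqrt2\,\|F\|_{Q',2}.$$
So the new class has entropy at most $H(\epsilon/\sqrt2)\le CH(\epsilon)$. The rounds are unchanged, and (16) is preserved by Jensen's inequality.

(2) Suppose that $m$ units are observed over $K$ periods and are conditionally independent in each period given the joint past. The periods are then rounds, and $n=mK$. For a bounded envelope, condition (b) reads $K\Psi(m)^2=o(m)$. Under the other hypotheses of Theorem 4, the number of periods may therefore be $o(m)$ for VC classes and $o(m^{2/\alpha-1})$ for entropy of order $\epsilon^{-\alpha}$, $1<\alpha<2$. Neither order can be increased.
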